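# The Interference Capacity of Single-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network is local if training it on one part of the input space leaves its output elsewhere unchanged. Weaver, Baird and Polycarpou showed that a sigmoidal network with one hidden layer can have arbitrarily small mean squared interference between points, and concluded that such networks are not inherently non-local. We show that this conclusion is reversed for interference between regions, and we locate the threshold. If the activation function has at most $s$ turning points, one hidden layer can keep about $\rho^{-(2s+1)}$ randomly placed clusters of radius $\rho$ from interfering, and no more, whatever its width and weights. Beyond this capacity, which is sharp up to a logarithm, every network either barely learns or interferes completely. One hidden layer can therefore be local in dimension $n$ if and only if $\lfloor n/2\rfloor$ turning points are allowed. In particular, one sigmoidal layer can be local only when $n=1$. Two sigmoidal layers can be local in every dimension.

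## 1 Introduction

A network trained on a new task tends to lose what it learned before [2]. Avoiding this loss while remaining able to learn is the stability-plasticity dilemma [3]. Look-up tables and radial basis function networks escape the dilemma when the tasks occupy different regions of the input space. Whether a multi-layer perceptron (MLP) can escape it in the same way is the question behind the work of Weaver, Baird and Polycarpou [1]. They defined the interference between two points, proved that its mean square can be made arbitrarily small in a wide single-hidden-layer MLP, and suggested that spare weights might be used to make such networks local.

A task, however, usually occupies a region. Training on a region adds up the effects of all its points, and small effects can have a large sum. This paper determines when they must. The main result is a limit on the number of regions that one hidden layer can keep apart. The limit cannot be raised by adding units or choosing weights, so it holds at every moment of training. It is governed by the number of times the activation function changes direction. We also show that the limit is attained, and that a second hidden layer removes it.

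The interference of [1] is a normalization of what is now called the neural tangent kernel [4]. Forgetting has since been analyzed for a given kernel or linear model [5, 6], and for homogeneous deep models, where examples of catastrophic forgetting are known [7]. Proposed remedies include greater width [8], meta-learned weights [9] and bump-shaped activations [10]. Our bound applies to all three remedies at once, as long as there is a single hidden layer.

The closest negative results concern other questions. Chui, Li and Mhaskar [11] showed that localized approximation by a fixed number of threshold units requires two hidden layers. Later depth separations restrict the width [12] or, for ReLU networks, the weight norm [13] or the sharpness of the minimum [14]. These results limit the functions that a network can represent. The networks considered here can approximate any function, and what is limited is how they learn. The spectral bias of shallow networks [15] is a related effect, usually computed for a prescribed distribution of weights. On the positive side, Simon, Anand and DeWeese [16] realize every dot-product kernel on the sphere by designing the activation. On a solid domain, we determine how much an activation must oscillate to give locality.

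Several tools are borrowed. The Radon transform is standard in this subject [13, 14]. Interpolation at sign changes comes from the theory of Chebyshev systems [17]. The constructions use vanishing moments as in ridgelet analysis [18], the cancelling pairs of units of [1], and the scaling of lazy training [19].

Section 2 defines interference and plasticity for regions. Section 3 presents the capacity theorem, its consequence for forgetting, and a sharp inequality for nonnegative sigmoids. Section 4 constructs networks that are local and are also universal approximators. Section 5 concludes, and the Appendix proves the capacity theorem.

## 2 Definition of Regional Interference and Plasticity

Let $f(x,w)$ be a scalar network with input $x$ in a compact set $\mathcal X\subset\mathbb R^n$, and let $\nabla$ denote the gradient with respect to the weights $w$. For back-propagation, the interference of [1] is
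$$\mathcal I(x,x')=\frac{K(x,x')}{K(x,x)},\qquad K(x,x')=\nabla f(x,w)\cdot\nabla f(x',w).$$

A *region* is a compact set $A\subset\mathcal X$ of positive volume $|A|$, together with a bounded probability density $p_A$ supported in $A$. The density is used to average the output. A step of batch back-propagation on $A$, with error $e=f-f^*$ and learning rate $\alpha$, is
$$\Delta w=-\frac{\alpha}{|A|}\int_A e(x)\,\nabla f(x,w)\,dx. \tag{1}$$
We write $\|e\|$ for the root mean square of $e$ over $A$.

Let $g_A=\int\nabla f\,p_A\,dx$ be the gradient of the average output on $A$. Let $\lambda_A$ be the largest eigenvalue of $|A|^{-1}\int_A\nabla f\,\nabla f^T dx$. Equivalently, $\lambda_A$ is the smallest number such that
$$\Big\|\int_A\psi\,\nabla f\,dx\Big\|^2\le\lambda_A|A|\int_A\psi^2dx\qquad\text{for all }\psi\in L^2(A). \tag{2}$$
The linearized error dynamics of (1) have a growing mode when $\alpha\lambda_A>2$. We call a step *stable* if $\alpha\lambda_A\le2$ along the segment from $w$ to $w+\Delta w$.

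**Definition 1** *The interference on $B$ due to learning on $A$, and the plasticity on $A$, are*
$$\mathcal I(A,B)=\frac{g_A\cdot g_B}{\|g_A\|^2},\qquad \mathcal P(A)=\frac{\|g_A\|^2}{\lambda_A}.$$
*Both are taken to be zero if $g_A=0$.*

To interpret these quantities, take $e=-|A|p_A$ in (1), so that $\Delta w=\alpha g_A$. To first order, $\mathcal I(A,B)$ is the change of the average output on $B$ divided by the change on $A$. For point masses this is the measure of [1]. Also to first order, $2\mathcal P(A)$ is the change on $A$ at the limiting rate $\alpha=2/\lambda_A$.

Both quantities are needed. A steep sigmoid that cuts off one corner of $A$ may cause no interference, but it learns only on that corner. An ideal look-up table, with $K(x,x')=\delta(x-x')$, has $\mathcal I(A,B)=0$ and $\mathcal P(A)\ge1$ for all disjoint regions.

**Definition 2** *A family of networks is regionally local on $\mathcal X$ if there is $c>0$ such that, for any two disjoint regions $A,B$ and any $\delta>0$, some member of the family has $|\mathcal I(A,B)|<\delta$ and $\mathcal P(A)\ge c$.*

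The definition is generous: the network may be arbitrarily large and may be designed with knowledge of $A$ and $B$.

## 3 Application to Single-Hidden-Layer Networks

Consider networks of any width $m$,
$$f(x,w)=\sum_{i=1}^m a_i\,\sigma(z_i(x)),\qquad z_i(x)=b_i\cdot x+c_i, \tag{3}$$
with $\sigma$ locally Lipschitz and all weights adjustable. An output bias may be added without affecting any result.

We say that $\sigma$ has *at most $s$ turning points* if the line splits into $s+1$ intervals on each of which $\sigma$ is monotone. The logistic function, tanh, ReLU and softplus have none. GELU, SiLU and the Gaussian have one.

We say that $\sigma$ has *order $s$* if $\sigma'$ is a Schwartz function whose Fourier transform vanishes to order exactly $s$ at the origin. The logistic function and tanh have order 0, and the Gaussian has order 1. For every $s$, the activation $\sigma_s$ with $\sigma_s'(z)=(d/dz)^se^{-z^2/2}$ has order $s$ and exactly $s$ turning points, located at the zeros of a Hermite polynomial.

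**Example 1:** In the networks constructed in [1] on $[0,1]^n$, every $b_i$ is parallel to $(1,\dots,1)$. Hence $\mathcal I(x,x')\ge1/(n+1)$ whenever $x$ and $x'$ have the same coordinate sum, however far apart they are. The mean squared interference is small because the affected slab is thin. ◇

**Example 2:** Spreading steep sigmoids evenly over all directions gives a kernel that behaves like $1/|x-x'|$. A cluster of radius $\rho$ then acts on itself with strength about $1/\rho$, while $N$ other clusters act on it with total strength about $N$. This design breaks down near $N=1/\rho$. The theorem below shows that no design does substantially better. ◇

The theorem concerns randomly placed clusters. Assume that $\mathcal X$ contains the ball $|x|\le6$. Any other domain with interior, such as the unit cube, changes only the constants, since the network's inputs are then fixed affine functions of these coordinates.

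Given a large number $N$, put $r=N^{-1/n}$ and let $0<\rho\le r$. Take a Poisson process of intensity $N$ in $\mathbb R^n$, and keep each point that has no other point within distance $3r$ (Matérn's construction [20]). Assign the kept points to two sets $Z_A$ and $Z_B$ by fair coin tosses. Each set has intensity $\nu=c_nN$, where $c_n>0$ depends only on $n$.

Let $A$ be the union of the closed balls of radius $\rho$ centered at the points $z\in Z_A$ with $|z|\le5.5$. Fix a smooth probability density $\chi$ supported in the unit ball, and set
$$m_A(x)=\frac1{\nu\rho^n}\sum_{z\in Z_A}\chi\Big(\frac{x-z}{\rho}\Big),\qquad p_A=\frac{\chi\,m_A}{\int\chi\,m_A}. \tag{4}$$
Define $B$, $m_B$ and $p_B$ in the same way. Each region consists of order $N$ clusters, and the two regions are at distance at least $r$.

**Theorem 1** *(Interference Capacity) Let $n\ge2s+2$ and put $\Theta=N\rho^{2s+1}$. There is $C=C(\mathcal X,s)$ such that, for $N\ge C$, the following statements hold with probability at least $1-C/N$.*

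*(a) Suppose that $\varepsilon^2:=C\log(1/\rho)/\Theta\le1$. Then every network (3), with any width, any weights and any activation having at most $s$ turning points, satisfies*
$$\|g_A-g_B\|^2\le\varepsilon^2\lambda_A,\qquad\text{and hence}\qquad \mathcal P(A)\,\big(1-\mathcal I(A,B)\big)^2\le\varepsilon^2. \tag{5}$$

*(b) Suppose that $\Theta\le1$. Then for every activation of order $s$, some network (3) satisfies*
$$|\mathcal I(A,B)|\le C'\Theta,\qquad \mathcal P(A)\ge1/C',$$
*where $C'$ depends only on $\mathcal X$ and $\sigma$.*

The Appendix contains the proof.

Thus there is a transition near $N=\rho^{-(2s+1)}$, and the exponent does not depend on the dimension. Well below the transition, a network can be plastic and almost free of interference. Well above it, a single pair of regions defeats all networks: if the plasticity is not negligible, the interference is close to one. Taking $\rho=r$ gives $\varepsilon^2=Cr^{n-2s-1}\log(1/r)\to0$. So these networks are not regionally local when $n\ge2s+2$.

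Because (5) holds at all weights, it also controls entire training runs.

**Corollary 1** *(Forgetting) In the setting of Theorem 1(a), train on $A$ for $T$ stable steps (1), with any target, any initial weights and any learning rates. Let $f_t$ and $e_t$ be the map and the error after $t$ steps. Then*
$$\Big|\int(f_T-f_0)\,p_B-\int(f_T-f_0)\,p_A\Big|\le2\varepsilon\sum_{t<T}\|e_t\|.$$

**Proof.** The gradient of $\int f\,(p_A-p_B)$ is $g_A-g_B$. By (5) and stability, its norm is at most $\varepsilon\sqrt{2/\alpha_t}$ along step $t$. By (2), that step has length at most $\alpha_t\sqrt{\lambda_A}\,\|e_t\|\le\sqrt{2\alpha_t}\,\|e_t\|$. Multiply these bounds and sum over $t$. ◇

For example, suppose that $f_0$ is correct on $B$ and that the new target on $A$ is $f_0+1$. If the new task is learned with cumulative error much smaller than $1/\varepsilon$, the average output on $B$ also rises by nearly one. The old task acquires the whole error that was removed from the new one.

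For the sigmoids studied in [1], a second argument applies to concentric balls and needs no assumption about stability, plasticity or training time. Let $B_\rho\subset B_R$ be closed balls with a common center, and let $S_R$ be the boundary of $B_R$.

**Theorem 2** *Let $n\ge2$ and let $\sigma$ be nonnegative and nondecreasing. Train (3) by steps $w_{t+1}=w_t-\alpha_te_t\nabla f(x_t,w_t)$, with arbitrary $\alpha_t\ge0$ and $e_t\in\mathbb R$. Assume that $1+x_t\cdot x\ge0$ for all $t$ and all $x\in B_R$, as is automatic in $[0,1]^n$. Then $V=\sum_{t<T}|f_{t+1}-f_t|$ satisfies*
$$\operatorname{avg}_{S_R}V\ \ge\ \Big(1-\frac1n\Big)\frac{\rho}{R}\,\operatorname{avg}_{B_\rho}V. \tag{6}$$
*If all the $e_t$ have the same sign, then $V=|f_T-f_0|$. The constant in (6) is best possible for the logistic function.*

**Proof.** Inequality (6) is preserved by sums and uniform limits. We first prove it for $V(x)=\ell(x)g(u\cdot x)$, where $u$ is a unit vector, $g\ge0$ is continuous, and $\ell$ is affine and nonnegative on $B_R$.

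Put the origin at the center. On each slice $u\cdot x=t$ of the ball or the sphere, $\ell$ has average $\ell(tu)\ge0$. It therefore suffices to compare the densities of $u\cdot x$ under the two uniform measures. With $v_n$ the volume of the unit ball, these are
$$\frac{n-1}{n}\,\frac{v_{n-1}}{v_nR}\Big(1-\frac{t^2}{R^2}\Big)^{\frac{n-3}2}\ \text{ for }S_R,\qquad \frac{v_{n-1}}{v_n\rho}\Big(1-\frac{t^2}{\rho^2}\Big)_+^{\frac{n-1}2}\ \text{ for }B_\rho.$$
For $|t|<R$, the first is at least $(1-1/n)\rho/R$ times the second, as required.

Now consider one step with $e_t\le0$. A unit with output weight $a$ and input $z$ acquires $a^+\ge a$ and $z^+=z+a\ell$, where
$$\ell(x)=\alpha_t|e_t|\,\sigma'(z(x_t))\,(1+x_t\cdot x)\ge0\quad\text{on }B_R.$$
Its contribution to the output changes by
$$(a^+-a)\,\sigma(z^+)+a\big[\sigma(z+a\ell)-\sigma(z)\big].$$
The first term has the form treated above. For smooth $\sigma$, the second equals $a^2\int_0^1\ell\,\sigma'(z+\tau a\ell)\,d\tau$, a mixture of functions of that form. For general $\sigma$, mollify $\sigma$ in this term. Thus $f_{t+1}-f_t$ is nonnegative on $B_R$ and satisfies (6). The case $e_t\ge0$ follows by negating the output weights. Summing over $t$ proves the first two claims.

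For sharpness, take one logistic unit whose hyperplane $z=0$ passes through the center, and train it once at the center. Let $\alpha\to0$, then $a\to\infty$, then $|b|\to\infty$. The ratio of the two averages tends to the ratio of the two densities at $t=0$, which is $(1-1/n)\rho/R$. ◇

The errors have one sign whenever a binary classifier with logit $f$ is trained by cross-entropy on a single class. In high dimension, raising the average logit on a ball therefore raises it by at least about half as much at twice the radius.

## 4 Localization and Approximation

We now show that locality is possible in every dimension that Theorem 1 leaves open, and that it is compatible with universal approximation. We use the fact that networks (3) with a continuous nonpolynomial activation are dense in $C(\mathcal X)$ [21].

Call a continuous kernel $K^*$ *attainable* by a family of networks if the following holds. For every $g^*\in C(\mathcal X)$ and every $\delta>0$, there are a member $f(\cdot,w_0)$ of the family and $\alpha>0$ such that $|f(\cdot,w_0)-g^*|<\delta$ on $\mathcal X$ and
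$$\big|\alpha\,\nabla f(x,w)\cdot\nabla f(x',w')-K^*(x,x')\big|<\delta \tag{7}$$
for all $x,x'\in\mathcal X$ and all $w,w'$ within distance $\sqrt\alpha/\delta$ of $w_0$. Positive multiples and uniform limits of attainable kernels are attainable.

**Lemma 1** *Let $h>0$.*

*(i) Let $\sigma'$ be a nonzero Schwartz function. Let $d\ge n$, regard $\mathbb R^n$ as a subspace of $\mathbb R^d$, and put*
$$k_d(y)=\int_{\mathbb R^d}|\xi|^{1-d}\,\big|\widehat{\sigma'}(|\xi|)\big|^2e^{i\xi\cdot y}\,d\xi.$$
*Then $(1+x\cdot x')\,k_d((x-x')/h)$ is attainable with one hidden layer.*

*(ii) The kernel $e^{-|x-x'|^2/(2h^2)}$ is attainable with two hidden layers of logistic units.*

**Proof.** (i) By Plancherel's identity and polar coordinates,
$$k_d\Big(\frac{x-x'}h\Big)=\pi\int_{S^{d-1}}\int_{\mathbb R}\sigma'\Big(\frac{u\cdot x}h+c\Big)\,\sigma'\Big(\frac{u\cdot x'}h+c\Big)\,dc\,du.$$
This is a uniform limit on $\mathcal X\times\mathcal X$ of finite sums $\sum_i\mu_i\sigma'(z_i(x))\sigma'(z_i(x'))$ with $\mu_i>0$ and $z_i$ affine. Fix such a sum.

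Start with a network that approximates $g^*$. For each $i$, add two units with input $z_i$ and output weights $\pm\sqrt{\mu_i/(2\alpha)}$. The map is unchanged. Let $\alpha\to0$. Uniformly in the ball of radius $\sqrt\alpha/\delta$, the components of $\sqrt\alpha\,\nabla f$ belonging to the input weights and biases of these units tend to $\pm\sqrt{\mu_i/2}\,\sigma'(z_i(x))\,(x,1)$. All other components tend to zero. This gives (7).

(ii) The kernel is a positive multiple of $\int\phi_y(x)\phi_y(x')\,dy$, where $\phi_y(x)=\frac12e^{-|x-y|^2/h^2}$. A first hidden layer can approximate $\sigma^{-1}(\phi_y)$, so a second-layer unit can approximate $\phi_y$. By taking Riemann sums, it suffices to attain $\sum_j\phi_j(x)\phi_j(x')$, where the $\phi_j$ are the outputs of finitely many second-layer units.

Start with a two-hidden-layer network that approximates $g^*$, and add the first-layer units needed for the $\phi_j$. Add $M$ copies of each unit $\phi_j$, with output weight zero, and take $\alpha=1/M$. In the ball of radius $\sqrt\alpha/\delta$, the output weights of the copies have bounded $\ell^1$ norm as $M\to\infty$, by the Cauchy–Schwarz inequality. Hence the gradient with respect to all weights other than these output weights stays bounded, and contributes $O(1/M)$ to (7). The output weights of the copies contribute $\sum_j\phi_j(x)\phi_j(x')+o(1)$. ◇

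**Theorem 3** *Consider either one hidden layer with an activation of order $s$ and $n\le2s+1$, or two hidden layers of logistic units and any $n$. There is $c\in(0,1]$ with the following property. For every $g^*\in C(\mathcal X)$ there are networks $f^{(j)}\to g^*$, uniformly on $\mathcal X$, and numbers $\alpha_j>0$ such that, for all disjoint regions $A$ and $B$, the following hold as $j\to\infty$.*

*(a) $\mathcal I(A,B)\to0$ and $\liminf\mathcal P(A)\ge c$.*

*(b) For every bounded measurable target $f^*$ and every $T$, the first $T$ steps of (1) with rate $\alpha_j|A|$ are eventually stable, and*
$$\limsup\|e_T\|\le(1-c)^T\|g^*-f^*\|,\qquad \max_B|f_T-f_0|\to0.$$

**Proof.** In the first case, use Lemma 1(i) with $d=2s+1$. The function $\tau^{-2s}|\widehat{\sigma'}(\tau)|^2$ is even, nonnegative, Schwartz, and positive at zero. It therefore defines a radial Schwartz function on $\mathbb R^d$. It follows that the restriction $k$ of $k_d$ to $\mathbb R^n$ is Schwartz and has positive integral. Put $\kappa(x,x')=1+x\cdot x'$. In the second case, let $k$ be the Gaussian of Lemma 1(ii) and put $\kappa=1$.

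Scale $k$ so that $\max|\kappa|\cdot\int|k|=1$, and put $c=\int k$. The kernel
$$K_h(x,x')=\kappa(x,x')\,h^{-n}k\big((x-x')/h\big)$$
is attainable. As an operator on $L^2(A)$ it has norm at most one. As $h\to0$, it converges strongly to multiplication by $c\,\kappa(x,x)$, a function with values in $[c,1]$. It also tends to zero uniformly on $A\times B$.

Choose $f^{(j)}$ and $\alpha_j$ from (7) with $h=\delta=1/j$. Then
$$\alpha_j\,g_A\cdot g_B\to0,\qquad \liminf\alpha_j\|g_A\|^2\ge c\int p_A^2\ge\frac c{|A|},\qquad \alpha_j|A|\lambda_A\le1+o(1).$$
This proves (a).

The last bound holds throughout the ball of radius $j\sqrt{\alpha_j}$ about the initial weights. A step starting in this ball has length at most $\sqrt{2\alpha_j|A|}\,\|e_t\|$. If the step stays in the ball, integrating (7) along it gives
$$f_{t+1}=f_t-K_h(1_Ae_t)+O(\|e_t\|/j)$$
uniformly on $\mathcal X$. By induction, for large $j$ the first $T$ errors are bounded and the first $T$ steps stay in the ball. Part (b) now follows from the convergence properties of $K_h$. ◇

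Combining Theorem 1 with Theorem 3, applied to $\sigma_s$, gives the exact threshold.

**Corollary 2** *(Critical Dimension) On a compact domain with interior in $\mathbb R^n$, the single-hidden-layer networks whose activations have at most $s$ turning points are regionally local if and only if $n\le2s+1$. For logistic or tanh units the condition is $n=1$, and for Gaussian units it is $n\le3$. Two hidden layers of logistic units are regionally local for every $n$.*

## 5 Conclusion

Small interference between points does not imply small interference between tasks. In two or more dimensions, a single layer of sigmoids is inherently non-local at the level of regions, and neither extra weights nor a localizing cost function can change this. The numerical examples of [1] have a scalar input, which is the one case in which such a network can be regionally local. A second hidden layer removes the obstruction, as does a suitable activation with $\lfloor n/2\rfloor$ turning points.

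Several questions remain. The two parts of Theorem 1 differ by a logarithm, and we have not tracked the dependence of the constants on $n$. For activations such as ReLU and GELU we give only an upper bound on the capacity. The local networks of Section 4 are large. Finally, the negative results concern back-propagation, and do not cover rehearsal or full-matrix preconditioning.

## Appendix: Proof of Theorem 1

Part (a) rests on two facts.

1. A function of one variable with few turning points is controlled by finitely many of its moments, however steep it is.
2. The projections of the two random regions onto every line nearly agree, together with $s$ derivatives.

Below, $c$ and $C$ denote positive constants that depend only on $\mathcal X$, $s$ and fixed smooth cutoff functions. In part (b) they may also depend on $\sigma$.

**Functions with few turning points.** Say that $G$ has *at most $s$ sign changes* on $[-5,5]$ if there are points $t_1<\dots<t_k$ in that interval, with $k\le s$, such that $G(t)\prod_i(t-t_i)$ has one sign almost everywhere.

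**Lemma 2** *Let $W\ge0$ be supported in $[-5,5]$, with $\|W\|_{C^s}\le C$ and $W\ge c$ on $[-4,4]$. Let $H\in C^s(\mathbb R)$ be supported in $[-1,1]$. Let $g$ be bounded on $[-5,5]$. Suppose that $g$ has at most $s$ sign changes, or that $g$ is continuous with at most $s$ turning points. Then*
$$\Big|\int gH\Big|\le C\,\|H\|_{C^s}\,M,\qquad M=\max_{0\le k\le s+1}\Big|\int g(t)\,t^k\,W(t)\,dt\Big|.$$

**Proof.** We first show that if $G$ is integrable with at most $s$ sign changes, and $\psi\in C^s[-5,5]$, then
$$\Big|\int G\psi\Big|\le C\|\psi\|_{C^s}\max_{0\le j\le s}\Big|\int G\,t^j\Big|. \tag{8}$$
Let $\Pi(t)=\prod_{i=1}^k(t-t_i)$. Newton's interpolation formula gives
$$\psi(t)=Q(t)+\psi[t_1,\dots,t_k,t]\,\Pi(t),$$
where $Q$ has degree less than $k$. A divided difference of order $j$ is bounded by $\sup|\psi^{(j)}|$. So the coefficients of $Q$ and the divided difference above are at most $C\|\psi\|_{C^s}$, regardless of the spacing of the $t_i$. Since $\int|G\Pi|=|\int G\Pi|$, both terms are bounded as in (8).

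Now put $\psi=H/W$, extended by zero outside $[-1,1]$. Then $\|\psi\|_{C^s}\le C\|H\|_{C^s}$. If $g$ has at most $s$ sign changes, apply (8) to $G=gW$.

Otherwise $g$ has $s+1$ monotone pieces and changes sign once in each, at points $t_0<\dots<t_s$. In particular, $|g|$ is nondecreasing on $[t_s,5]$. There are two cases.

Suppose that some $t_i$ lies outside $[-2,2]$. Then $G=(t-t_i)gW$ has at most $s$ sign changes, and $\psi/(t-t_i)$ has $C^s$ norm at most $C\|\psi\|_{C^s}$. Apply (8) to this pair.

Suppose instead that all the $t_i$ lie in $[-2,2]$. Then $\Pi=\prod_{i=0}^s(t-t_i)$ is at least one on $[3,5]$, so
$$\int_3^5|g|W\le\int|g\Pi|W=\Big|\int g\Pi W\Big|\le CM.$$
By monotonicity, $|g|\le\int_3^4|g|\le CM$ on $[t_s,3]$. Hence $\int_{t_s}^5|g|W\le CM$, which bounds the part of $\int gH=\int gW\psi$ to the right of $t_s$. The remaining part $G=gW1_{\{t<t_s\}}$ has at most $s$ sign changes, and its moments up to degree $s$ are at most $CM$. Apply (8) once more. ◇

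**Projections of the random regions.** For a unit vector $u$ and a smooth compactly supported $\psi$, let
$$R_u[\psi](t)=\int_{u\cdot x=t}\psi$$
be the Radon transform. Then $\int g(u\cdot x)\psi(x)\,dx=\int g\,R_u[\psi]\,dt$. Also $\partial_t^kR_u[\psi]=R_u[\partial_u^k\psi]$, where $\partial_u$ is the derivative in the direction $u$.

Divide $\mathbb R^n$ into lattice cubes of side $r$. Each cube contains at most $C$ points of $Z_A$, since these points are $3r$-separated. The points in a cube are determined by the Poisson points within distance $3r$ of it and by their coin tosses. Grouping the cubes by their indices modulo 8 therefore gives $8^n$ classes, within each of which the cubes are independent. Stationarity and (4) give $E\,m_A\equiv1$.

It follows that $\int\chi m_A$ has mean one and variance at most $C/N$, because each point contributes at most $C/N$. With probability at least $1-C/N$, this integral and its counterpart for $B$ both lie in $[\frac12,2]$. On that event each region has between $cN$ and $CN$ clusters, and
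$$cN\rho^n\le|A|,|B|\le CN\rho^n,\qquad m_A,\ p_A,\ p_B\le\frac{C}{N\rho^n}. \tag{9}$$

**Lemma 3** *Fix a smooth function $\theta$ supported in $|x|\le5$. Let $\eta^2=C_1\log(1/\rho)/\Theta$, where $C_1$ is a sufficiently large constant, and suppose that $\eta\le1$. With probability at least $1-C/N$,*
$$\big\|R_u[\theta m_A]-R_u[\theta]\big\|_{C^s}\le C\eta\qquad\text{for all unit vectors }u.$$
*The same holds for $m_B$.*

**Proof.** Fix $u$, $t$ and $k\le s$. By (4), the number $S=\partial_t^kR_u[\theta m_A](t)$ is a sum $\sum_{z\in Z_A}Y(z)$, and its mean is $\partial_t^kR_u[\theta](t)$. A hyperplane meets a cluster in area at most $C\rho^{n-1}$, so
$$|Y(z)|\le\frac{C}{N\rho^{k+1}}\le\frac C\Theta.$$
Moreover, $Y$ vanishes outside a slab of volume at most $C\rho$. Hence
$$E\sum_{z\in Z_A}Y(z)^2\le\frac{CN\rho}{(N\rho^{k+1})^2}\le\frac C\Theta.$$
Each cube therefore contributes at most $C/\Theta$ to $S$, and the variances of the contributions sum to at most $C/\Theta$. Bernstein's inequality, applied within each class of cubes, gives
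$$\Pr\big(|S-ES|>\eta\big)\le Ce^{-c\Theta\eta^2}=C\rho^{cC_1}.$$

As a function of $(u,t)$, the difference $S-ES$ vanishes for $|t|>5$ and is Lipschitz with constant at most $C\rho^{-n-s-1}$. Also $\eta\ge\rho^n$, since $\Theta\le N\le\rho^{-n}$. It is therefore enough to control $S-ES$ on a net of mesh $\rho^{2n+s+1}$, which has at most $C\rho^{-C}$ points. For $C_1$ large, the union bound gives failure probability at most $C\rho^n\le C/N$. ◇

**Proof of part (a).** Fix a smooth radial function $\omega$ that is positive for $|x|<5$ and zero elsewhere. Apply Lemma 3 to $\omega$, to $\chi$, and to $x_1\chi,\dots,x_n\chi$. By taking the constant in the theorem large, we may assume that $\eta$ is smaller than any given constant.

Put $q=\omega m_A$, which is supported in $A$. For every $u$, the function $W=R_u[q]$ is nonnegative and is within $C\eta$ of $R_u[\omega]$ in $C^s$. So it satisfies the hypotheses of Lemma 2.

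Integrating the estimate of Lemma 3 over $t$ shows that $\int\chi m_A$ and $\int\chi m_B$ are $1+O(\eta)$. Consequently, for $\ell\in\{1,x_1,\dots,x_n\}$, both $R_u[\ell p_A]$ and $R_u[\ell p_B]$ are within $C\eta$ of $R_u[\ell\chi]$ in $C^s$. Their difference $H$ is supported in $[-1,1]$ and has $\|H\|_{C^s}\le C\eta$. These statements involve no network.

Now take any network (3) and any unit $i$. Write $b_i=|b_i|u$, with $u$ arbitrary if $b_i=0$. As functions of $t=u\cdot x$, the activation $\sigma(z_i)$ has at most $s$ turning points, and $a_i\sigma'(z_i)$ has at most $s$ sign changes. Let $\phi$ be either function. Apply Lemma 2 and expand $(u\cdot x)^k$ in monomials $x^\beta$ to obtain
$$\Big(\int\ell\,\phi\,(p_A-p_B)\,dx\Big)^2\le C\eta^2\sum_{|\beta|\le s+1}\Big(\int\phi\,x^\beta q\,dx\Big)^2.$$

The partial derivatives of $f$ with respect to $a_i$, $c_i$ and $b_{ij}$ are $\sigma(z_i)$, $a_i\sigma'(z_i)$ and $x_ja_i\sigma'(z_i)$. Each has the form $\ell\phi$, and each $\phi$ is itself one of these derivatives. Summing over all the weights and using (2) and (9) gives
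$$\|g_A-g_B\|^2\le C\eta^2\sum_{|\beta|\le s+1}\Big\|\int x^\beta q\,\nabla f\,dx\Big\|^2\le C\eta^2\lambda_A|A|\int_Aq^2\le C\eta^2\lambda_A.$$
The width does not appear because the same finite set of functions $x^\beta q$ serves every unit. This proves the first inequality in (5). The second is trivial if $g_A=0$. Otherwise it follows from the Cauchy–Schwarz inequality:
$$\mathcal P(A)\big(1-\mathcal I(A,B)\big)^2=\frac{\big(g_A\cdot(g_A-g_B)\big)^2}{\lambda_A\|g_A\|^2}\le\frac{\|g_A-g_B\|^2}{\lambda_A}.$$

**Proof of part (b).** Put $\gamma=2s+1<n$. For $\psi,\psi'\in L^2(\mathcal X)$ define
$$\mathcal E(\psi,\psi')=\iint\frac{\psi(x)\,\psi'(x')}{|x-x'|^{\gamma}}\,dx\,dx'.$$
The Fourier transform of $|y|^{-\gamma}$ is a positive multiple of $|\xi|^{\gamma-n}$ [22, Ch. V]. The Fourier transform of $h^{-\gamma}k_n(y/h)$ is a constant times
$$|\xi|^{1-n}\,h^{-2s}\,\big|\widehat{\sigma'}(h|\xi|)\big|^2.$$
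Since $\sigma$ has order $s$, this is at most $C|\xi|^{\gamma-n}$, and it tends to a positive multiple of $|\xi|^{\gamma-n}$ as $h\to0$. So the quadratic form of $h^{-\gamma}k_n((x-x')/h)$ is at most $C\mathcal E$. By dominated convergence, its bilinear form tends to a positive multiple of $\mathcal E$.

By Lemma 1(i), the kernel $(1+x\cdot x')\,h^{-\gamma}k_n((x-x')/h)$ is attainable. Its form is the sum of the preceding forms evaluated at $(\ell\psi,\ell\psi')$ for $\ell\in\{1,x_1,\dots,x_n\}$.

It remains to estimate $\mathcal E$. The centers of the clusters are $3r$-separated in a bounded set, and $\gamma<n$. Hence for $x\in A$,
$$\int_A\frac{dx'}{|x-x'|^\gamma}\le C\rho^{n-\gamma}+CN\rho^n,\qquad \int_B\frac{dx'}{|x-x'|^\gamma}\le CN\rho^n.$$
The first bound, with Schur's test, (9) and $\Theta\le1$, gives $\mathcal E(\psi,\psi)\le(C/\Theta)\,|A|\int\psi^2$ for $\psi\in L^2(A)$. The second bound and (9) give $\mathcal E(p_A,p_B)\le C$.

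Finally, let $\pi_1,\pi_2,\dots$ be the masses that $p_A$ assigns to the at most $CN$ clusters of $A$. Keeping only pairs of points in the same cluster gives
$$\mathcal E(p_A,p_A)\ge(2\rho)^{-\gamma}\sum_i\pi_i^2\ge\frac c\Theta.$$

Take $h$ small, and then take $\delta$ small in (7). The resulting network satisfies
$$\alpha\lambda_A\le C/\Theta,\qquad \alpha\,|g_A\cdot g_B|\le C,\qquad \alpha\|g_A\|^2\ge c/\Theta.$$
Therefore $|\mathcal I(A,B)|\le C\Theta$ and $\mathcal P(A)\ge c$, which proves (b). ◇
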